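\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\def\mb{\mathbf}
\def\mc{\mathcal}

\begin{document}
\title{An Elementary Convergence Proof for Nonlinear Gradient Tracking over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Gradient tracking lets a network minimize a sum of locally known, possibly non-convex costs. Doostmohammadian, Gabidullina and Rabiee state that it converges exactly over switching weight-balanced digraphs, even if the links apply a monotone sector-bound nonlinearity. That statement is false as printed, and this paper gives a short proof of a corrected version. The proof sorts the states of the nodes and adds four scalar differential inequalities. It uses no eigenvalues, perturbation theory, or invariance principle. With the usual tracking initialization and a small step rate, convergence is exact for every strictly increasing link map of the original class that is differentiable at zero. If the map is constant on some interval, exact convergence fails. Fine logarithmic quantizers still give convergence, with a relative error of the order of the quantization level. We also correct and reprove the accompanying spectral theorem. Two-node examples show why the corrections are needed.
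\end{abstract}
\begin{IEEEkeywords}
Gradient Tracking, Locally Non-Convex Optimization, Switching Networks, Quantization, Lyapunov Function
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec_intro}}
\IEEEPARstart{L}{earning} and estimation tasks are often shared among agents that each know only a part of the cost. The links between the agents may fail and recover, and they may distort the numbers they carry, for instance by rounding. The part of the cost held by one agent need not be convex. The NP-GT algorithm of Doostmohammadian, Gabidullina and Rabiee \cite{source} is a gradient-tracking (GT) flow designed for these three difficulties. Its main guarantee \cite[Theorem~2]{source} is convergence to the optimizer for all sufficiently small step rates. This work gives a direct proof of that guarantee, after the corrections needed to make it true.

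\textit{Literature review:}
GT and its initialization are standard; see, e.g., \cite{next,diging}. The argument in \cite{source} writes the nonlinear flow with a state-dependent matrix. It locates the spectrum of this matrix by an eigenvalue-derivative formula and a matching-distance bound, and then infers convergence from the spectrum. The last inference is not valid for time-varying systems in general. The same route is taken in \cite{logscale}, and related dynamics are studied in \cite{pequito,momentum}. For linear links, a fixed undirected graph and strongly convex local costs, Carnevale \emph{et al.} \cite{triggered} prove convergence of continuous-time GT through coordinate changes and a quadratic Lyapunov function. For consensus without optimization, quantized or merely monotone links are known to give agreement only up to a flat piece of the link map \cite{ceragioli,wei}. Our main counterexample carries this phenomenon over to GT.

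Our proof borrows three ideas. Sorting the states and differentiating weighted partial sums is the method of Hendrickx and Tsitsiklis for cut-balanced consensus \cite{ht}. Adding the cost at the average state to the disagreement is a common Lyapunov construction, with squared norms \cite{multirate} or unsquared ones \cite{wang}. Using the size of the average gradient as a Lyapunov term is a form of Krasovskii's classical method.

\textit{Contributions:}
We measure disagreement by Gini's mean difference. Under the nonlinear consensus term, this quantity decreases at least in proportion to the disagreement of the \emph{transmitted} values (Lemma~\ref{lem_sort}). The latter also bounds the speed of the consensus term, so the coupling terms can be absorbed by a weighted sum. This proves our main result, Theorem~\ref{thm_main}. It keeps the directed graphs, the arbitrary switching, and the non-convex local costs of \cite{source}, and it allows discontinuous links.

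The printed statement of \cite[Theorem~2]{source} cannot be proved. Its initialization has to be changed, and exact convergence requires a strictly increasing link map. Among link maps differentiable at zero, we show that these two corrections suffice. Two limitations remain. First, some strictly increasing maps that are not differentiable at zero are not covered. Second, the admissible step rate may depend on the initial state; Remark~\ref{rem_global} and Theorem~\ref{thm_global} remove this dependence under uniform hypotheses. The spectral statement \cite[Theorem~1]{source} also needs a correction. We prove the corrected form in Theorem~\ref{thm_spec}, although the convergence proof does not use it.

\textit{Paper organization:} Sections~\ref{sec_prob} and~\ref{sec_alg} set out the problem and the dynamics. Section~\ref{sec_conv} contains the proofs, Section~\ref{sec_ex} the counterexamples, and Section~\ref{sec_con} the closing remarks.

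\textit{Notations:} We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $1$-norm, and $\partial_t$ for $\frac{d}{dt}$. For $\mb z=[\mb z_1;\dots;\mb z_n]$ with $\mb z_i\in\mathbb R^p$, put $\bar{\mb z}=\frac1n\sum_i\mb z_i$ and
\[
\|\mb z\|=\frac1n\sum_i|\mb z_i|_1,\qquad
D(\mb z)=\frac1{n^2}\sum_{i,j}|\mb z_i-\mb z_j|_1 .
\]
The seminorm $D$ is Gini's mean difference. The triangle inequality gives
\begin{equation}\label{eq_norms}
\begin{gathered}
\|\mb z-\mb 1_n\otimes\bar{\mb z}\|\le D(\mb z)\le2\|\mb z\|,\\
\|\mb z\|\le D(\mb z)+\sqrt p\,|\bar{\mb z}|.
\end{gathered}
\end{equation}
Differential relations are meant for almost every $t$.

\section{Optimization Problem Formulation}\label{sec_prob}
Each of $n\ge2$ nodes holds a $C^2$ cost $f_i:\mathbb R^p\to\mathbb R$ and a state $\mb x_i\in\mathbb R^p$. The nodes must agree on a minimizer of
\[
F=\frac1n\sum_{i=1}^nf_i .
\]
Let $H_i=\nabla^2f_i(\mb x_i)$ and $H=\operatorname{diag}[H_i]$. The blocks $H_i$ may be indefinite.

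\begin{ass}\label{ass_cost}
At every $\mb x\in\mathbb R^{np}$ we have $\sum_iH_i\succ0$. The function $F$ attains its minimum $F^*$ at a point $\bar{\mb x}^*$.
\end{ass}

Put $\mb x^*=\mb 1_n\otimes\bar{\mb x}^*$. The Hessian condition is that of \cite{source}, where the existence of $\mb x^*$ is presupposed. It makes $F$ strictly convex. Hence the minimizer is unique and the sublevel sets of $F$ are compact. The main theorem does not need the Lipschitz hypothesis of \cite{source}.

\begin{ass}\label{ass_net}
A measurable signal $\gamma(t)$ selects the network from a finite family of strongly connected digraphs. Their weights $w_{ij}^\gamma\ge0$ satisfy $\sum_jw^\gamma_{ij}=\sum_jw^\gamma_{ji}<1$ for all $i$.
\end{ass}

We suppress $\gamma$ and define the Laplacian on $\mathbb R^{np}$ by $(L\mb z)_i=\sum_jw_{ij}(\mb z_i-\mb z_j)$. Balance, the bound on the weights, and \eqref{eq_norms} give
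\begin{equation}\label{eq_L}
\sum_i(L\mb z)_i=\mb 0,\qquad
\|L\mb z\|\le2\|\mb z-\mb 1_n\otimes\bar{\mb z}\|\le2D(\mb z).
\end{equation}

\section{The Algorithm over Switching Networks}\label{sec_alg}
The links apply a map $h:\mathbb R\to\mathbb R$ to each transmitted entry. The class of maps is that of \cite{source}, except that $h$ need not be odd.

\begin{ass}\label{ass_link}
The map $h$ is non-decreasing, and $0<\kappa\le h(s)/s\le\mc K$ for all $s\ne0$.
\end{ass}

An example is the logarithmic quantizer $h(s)=\operatorname{sgn}(s)\exp(\rho[\rho^{-1}\log|s|])$, where $[\cdot]$ rounds to the nearest integer. It has $\kappa=e^{-\rho/2}$ and $\mc K=e^{\rho/2}$.

With step rate $\eta>0$ and transmitted values $\mb u=h(\mb x)$, $\mb v=h(\mb y)$, the NP-GT dynamics are
\begin{equation}\label{eq_dyn}
\dot{\mb x}=-L\mb u-\eta\mb y,\qquad
\dot{\mb y}=-L\mb v+H\dot{\mb x}.
\end{equation}
At a jump $s$ of $h$ we allow any transmitted value in $[h(s-),h(s+)]$. A solution is a locally absolutely continuous curve satisfying \eqref{eq_dyn} for some measurable $\mb u,\mb v$ of this kind. Carath\'eodory and Filippov solutions are included. The resulting differential inclusion is locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Its solutions therefore exist and can be continued while they stay bounded \cite[\S7]{filippov}.

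By \eqref{eq_L}, the sum $\sum_i(\mb y_i-\nabla f_i(\mb x_i))$ is conserved. We require it to be zero initially, for example by taking $\mb y_i(0)=\nabla f_i(\mb x_i(0))$. Then, at all times,
\begin{equation}\label{eq_track}
\bar{\mb y}=\frac1n\sum_i\nabla f_i(\mb x_i).
\end{equation}
The choice $\mb y(0)=\mb 0$ in \cite{source} does not ensure this; see Section~\ref{sec_init}.

The accuracy of the limit depends on how well $h$ separates nearby numbers. We say that $h$ has \emph{resolution} $\theta\ge0$ if for every $R>0$ there is $M>0$ such that, for all $s,s'\in[-R,R]$,
\begin{equation}\label{eq_res}
|s-s'|\le M|h(s)-h(s')|+\theta(|s|+|s'|).
\end{equation}
A map whose slopes are bounded below by a positive constant has resolution $0$. Taking one-sided limits from between $s$ and $s'$ extends \eqref{eq_res} to all allowed transmitted values. Summing over pairs of nodes then gives, for states with entries in $[-R,R]$,
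\begin{equation}\label{eq_resD}
\begin{aligned}
D(\mb x)&\le MD(\mb u)+2\theta\|\mb x\|,\\
D(\mb y)&\le MD(\mb v)+2\theta\|\mb y\|.
\end{aligned}
\end{equation}

\section{Sorting-based Proof of Convergence}\label{sec_conv}
We begin with two lemmas. Let $w$ be the smallest positive weight in the family of graphs, and put $a=4w/n^2\le1$.

\begin{lem}\label{lem_sort}
Let $\mb z$ be locally absolutely continuous with $\dot{\mb z}=-L\mb u+\mb r$. Suppose that, in each coordinate, $z_i<z_j$ implies $u_i\le u_j$. Then
\[
\partial_tD(\mb z)\le-aD(\mb u)+D(\mb r).
\]
\end{lem}
\begin{proof}
Both sides add over coordinates, so let $p=1$. Fix a time $t>0$ at which the equation holds and $D(\mb z)$ is differentiable. Number the nodes so that $z_1\le\dots\le z_n$ and $u_1\le\dots\le u_n$ at that time. The linear form
\[
\Lambda(\zeta)=\frac2{n^2}\sum_{i<j}(\zeta_j-\zeta_i)
\]
satisfies $\Lambda\le D$, with equality at $\mb z(t)$. Thus $D(\mb z)-\Lambda(\mb z)$ has a minimum at time $t$, and
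\[
\partial_tD(\mb z)=\Lambda(\dot{\mb z})\le-\Lambda(L\mb u)+D(\mb r).
\]
For $1\le k<n$ let $\mb e_k$ be the indicator vector of $\{k+1,\dots,n\}$. Then $\mb u=u_1\mb 1_n+\sum_l(u_{l+1}-u_l)\mb e_l$, and $\Lambda(\zeta)=\frac4{n^2}\sum_k\mb e_k^\top\zeta$ whenever $\sum_i\zeta_i=0$. Hence
\[
\Lambda(L\mb u)=\frac4{n^2}\sum_{k,l}(u_{l+1}-u_l)\,\mb e_k^\top L\mb e_l .
\]
For $k\ge l$, the number $\mb e_k^\top L\mb e_l$ equals $\sum_{i>k,\,j\le l}w_{ij}$. For $k<l$ it equals $\sum_{i\le k,\,j>l}w_{ij}$, because $\mb 1_n^\top L=\mb 0$. So it is always non-negative, and for $k=l$ it is at least $w$ by strong connectivity. Therefore $\Lambda(L\mb u)\ge a(u_n-u_1)\ge aD(\mb u)$.
\end{proof}

\begin{lem}\label{lem_res}
Let $h$ satisfy Assumption~\ref{ass_link}.

(a) It has resolution $(\mc K-\kappa)/(\mc K+\kappa)$. For the logarithmic quantizer this number is $\tanh(\rho/2)\le\rho/2$.

(b) If $h$ is strictly increasing and differentiable at $0$, it has resolution $\theta$ for every $\theta>0$.
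\end{lem}
\begin{proof}
The bound $|Mh(s)-s|\le\theta|s|$, applied at $s$ and $s'$, implies \eqref{eq_res}. In (a) it holds for all $s$ with $M=2/(\mc K+\kappa)$. In (b) it holds on some interval $[-r,r]$ with $M=1/h'(0)$. For the remaining pairs $|s|+|s'|>r$, so \eqref{eq_res} is trivial unless $|s-s'|>\theta r$. In that case a whole cell of the grid $\frac{\theta r}2\mathbb Z$ lies between $s$ and $s'$. There are finitely many such cells in $[-R,R]$, so $h$ increases by at least some $\omega>0$ across each. It suffices to enlarge $M$ to at least $2R/\omega$.
\end{proof}

We next treat the spectral statement; a reader interested only in convergence can go directly to Theorem~\ref{thm_main}. At a fixed state and graph, \cite{source} replaces $h$ by gains $\xi_i\in[\kappa,\mc K]$. With $\Xi=\operatorname{diag}[\xi_i]\otimes I_p$, the resulting matrix is
\[
A_h=\begin{pmatrix}-L\Xi&-\eta I\\-HL\Xi&-L\Xi-\eta H\end{pmatrix}.
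\]
The quantity that matters is the weighted sum $S=\sum_iH_i/\xi_i$. Assumption~\ref{ass_cost} gives $S\succ0$ if the gains are equal, if all $H_i$ are positive semi-definite, or if $\mc K/\kappa$ is close enough to $1$ for the given $H$. It does not do so in general.

\begin{theorem}\label{thm_spec}
Let Assumption~\ref{ass_net} hold. If $S\succ0$, then for all sufficiently small $\eta>0$ the matrix $A_h$ has exactly $p$ zero eigenvalues, and the others have negative real part. If $p=1$ and $S<0$, then $A_h$ has a positive eigenvalue for every $\eta>0$.
\end{theorem}
\begin{proof}
Conjugation by $\Xi^{1/2}$ fixes $H$ and turns $L\Xi$ into $B=\Xi^{1/2}L\Xi^{1/2}$. Both $B$ and $B^\top$ vanish on $N=\Xi^{-1/2}(\mb 1_n\otimes\mathbb R^p)$. Since $\mb z^\top L\mb z=\frac12\sum_{i,j}w_{ij}|\mb z_i-\mb z_j|^2$, the symmetric part of $B$ is at least $bI$ on $N^\perp$ for some $b>0$. In an orthonormal basis adapted to $N\oplus N^\perp$, we thus have $B=0\oplus B_1$ and $H_{00}=S/\sum_i\xi_i^{-1}$. Subtracting $H$ times the first block row of $\lambda I-A_h$ from the second gives (compare \cite[Eq.~(31)]{logscale})
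\begin{gather*}
\det(\lambda I-A_h)=\det\big((\lambda I+B)^2+\eta\lambda H\big)=\lambda^p\det P(\lambda),\\
P(\lambda)=\begin{pmatrix}\lambda I+\eta H_{00}&\eta H_{01}\\ \eta\lambda H_{10}&(\lambda I+B_1)^2+\eta\lambda H_{11}\end{pmatrix}.
\end{gather*}
Let $S\succ0$, and suppose that $P(\lambda)\mb z=\mb 0$ with $\mb z=[\mb z_0;\mb z_1]$ and $\operatorname{Re}\lambda\ge0$. Pair the first row with $\mb z_0$ and take real parts. This gives $\lambda_{\min}(H_{00})|\mb z_0|\le|H_{01}\mb z_1|$, so $|\mb z|\le C|\mb z_1|$. The matrix $T=(\lambda I+B_1)^{-1}$ has norm at most $1/b$, so $\lambda T=I-B_1T$ is bounded too. The second row therefore gives $|\mb z_1|\le C'\eta|\mb z|$. Here $C$ and $C'$ do not depend on $\lambda$ or $\eta$. If $CC'\eta<1$, then $\mb z=\mb 0$, which proves the first claim.

If $p=1$ and $S<0$, the monic real polynomial $\det P$ takes the value $\eta H_{00}(\det B_1)^2<0$ at zero. It therefore has a positive root.
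\end{proof}

We now prove the main result.

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{ass_cost} and~\ref{ass_net} hold, and fix an initial state satisfying \eqref{eq_track}. There are $\bar\theta,C_0>0$ with the following property. If $h$ satisfies Assumption~\ref{ass_link} and has resolution $\theta\le\bar\theta$, then there is $\bar\eta>0$ such that, for $0<\eta\le\bar\eta$ and every switching signal, every solution of \eqref{eq_dyn} converges to a point $[\mb x^\infty;\mb 0]$ with
\begin{equation}\label{eq_err}
\|\mb x^\infty-\mb x^*\|\le C_0\,\theta\,\|\mb x^*\|.
\end{equation}
If $h$ is also strictly increasing, then $\mb x^\infty=\mb x^*$.

In particular, if $h$ satisfies Assumption~\ref{ass_link}, is strictly increasing, and is differentiable at $0$, then NP-GT converges to $[\mb x^*;\mb 0]$ for all sufficiently small $\eta$.
\end{theorem}
\begin{proof}
The positive constants $c,C,C_1$ below do not depend on $h$, $\theta$, $\eta$ or the switching signal.

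\emph{Step 1: four inequalities.} Choose $V_0$ larger than the initial value of $F(\bar{\mb x})-F^*+D(\mb x)+D(\mb y)+|\bar{\mb y}|$. The set
\[
X=\{\mb x:\ F(\bar{\mb x})-F^*+D(\mb x)\le V_0\}
\]
is compact and convex. It contains $\mb x^*$, and it contains $\mb 1_n\otimes\bar{\mb x}$ whenever it contains $\mb x$. Choose $\ell\ge1\ge\mu>0$ so that, on $X$, each $H_i$ has induced $1$-norm at most $\ell$ and $\frac1n\sum_iH_i\succeq\mu I$. For $\mb x\in X$, Eqs.~\eqref{eq_norms}--\eqref{eq_track} give
\begin{gather}
|\nabla F(\bar{\mb x})-\bar{\mb y}|\le\ell D(\mb x),\label{eq_grad}\\
\|\dot{\mb x}+\eta\mb 1_n\otimes\bar{\mb y}\|\le E:=2D(\mb u)+\eta D(\mb y).\label{eq_speed}
\end{gather}
Consequently, while $\mb x\in X$,
\begin{align}
\partial_tD(\mb x)&\le-aD(\mb u)+\eta D(\mb y),\label{eq_1}\\
\partial_tD(\mb y)&\le-aD(\mb v)+2\ell\big(E+\eta\sqrt p\,|\bar{\mb y}|\big),\label{eq_2}\\
\partial_t|\bar{\mb y}|&\le-\eta\mu|\bar{\mb y}|+\ell E,\label{eq_3}\\
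\partial_tF(\bar{\mb x})&\le-\eta|\bar{\mb y}|^2+\eta\ell D(\mb x)|\bar{\mb y}|.\label{eq_4}
\end{align}
The first two are Lemma~\ref{lem_sort}, with $D(H\dot{\mb x})\le2\ell\|\dot{\mb x}\|$. The third follows from
\[
\partial_t\bar{\mb y}=-\frac\eta n\sum_iH_i\bar{\mb y}+\frac1n\sum_iH_i(\dot{\mb x}_i+\eta\bar{\mb y});
\]
where $\bar{\mb y}=\mb 0$, the derivative of $|\bar{\mb y}|$ is zero if it exists. The fourth follows from $\partial_t\bar{\mb x}=-\eta\bar{\mb y}$ and \eqref{eq_grad}.

\emph{Step 2: their weighted sum.} Put $\beta=a/(8\ell)$ and $\alpha=\beta\mu/(4\ell\sqrt p)$, so that $\alpha\le\beta\le1$. Define
\begin{align*}
V&=F(\bar{\mb x})-F^*+D(\mb x)+\alpha D(\mb y)+\beta|\bar{\mb y}|,\\
Q&=D(\mb u)+D(\mb v)+\eta|\bar{\mb y}|.
\end{align*}
The set $\Omega=\{V\le V_0\}$ is compact and independent of $h$ and $\eta$, and $\mb x\in X$ on it. In the weighted sum of \eqref{eq_1}--\eqref{eq_4}, the coefficient of $E$ is at most $3a/8$. Hence, on $\Omega$,
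\begin{align*}
\dot V\le{}&-\tfrac a4D(\mb u)-a\alpha D(\mb v)-\tfrac{\beta\mu}2\eta|\bar{\mb y}|\\
&+2\eta D(\mb y)+\eta\ell D(\mb x)|\bar{\mb y}|.
\end{align*}
Choose $M$ so that \eqref{eq_resD} holds on $\Omega$. For $\theta\le1/4$, its second line and \eqref{eq_norms} give
\begin{equation}\label{eq_Dy}
D(\mb y)\le2MD(\mb v)+4\theta\sqrt p\,|\bar{\mb y}|.
\end{equation}
Insert this and the first line of \eqref{eq_resD}. Since $\|\mb x\|$ and $|\bar{\mb y}|$ are bounded on $\Omega$, we obtain
\[
\dot V\le-cQ+C(\eta M+\theta)Q .
\]
Take $\bar\theta\le\min\{1/4,c/(4C)\}$ and $\bar\eta=\bar\theta/M$. Then $\dot V\le-cQ/2$ on $\Omega$. As $V<V_0$ initially, the solution stays in $\Omega$ for all time, and $\int_0^\infty Q\,dt<\infty$.

\emph{Step 3: the limit.} By \eqref{eq_norms}, \eqref{eq_speed} and \eqref{eq_Dy}, both $\|\dot{\mb x}\|$ and $\eta\|\mb y\|$ are bounded by multiples of $Q$. So is $\|\dot{\mb y}\|\le2D(\mb v)+\ell\|\dot{\mb x}\|$. All three are therefore integrable, and the solution converges to a point $[\mb x^\infty;\mb 0]$. On the segment from $\bar{\mb x}^*$ to $\bar{\mb x}^\infty$ we have $\nabla^2F\succeq\mu I$. With \eqref{eq_grad}, this gives $\mu|\bar{\mb x}^\infty-\bar{\mb x}^*|\le|\nabla F(\bar{\mb x}^\infty)|\le\ell D(\mb x^\infty)$. Thus
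\[
\|\mb x^\infty-\mb x^*\|\le C_1D(\mb x^\infty).
\]
Since $Q$ is integrable, $D(\mb u)\to0$ along some sequence of times tending to infinity. By \eqref{eq_resD},
\[
D(\mb x^\infty)\le2\theta\|\mb x^\infty\|\le2\theta\|\mb x^\infty-\mb x^*\|+2\theta\|\mb x^*\|.
\]
If we also take $\bar\theta\le1/(4C_1)$, then \eqref{eq_err} follows with $C_0=4C_1$. If $h$ is strictly increasing, two nodes with different limits would eventually keep $D(\mb u)$ bounded away from zero. In that case $D(\mb x^\infty)=0$, and so $\mb x^\infty=\mb x^*$. The last assertion follows from Lemma~\ref{lem_res}(b).
\end{proof}

By Lemma~\ref{lem_res}(a), the theorem covers every sufficiently fine logarithmic quantizer. The error is then at most $C_0\rho\|\mb x^*\|/2$, and it vanishes if $\mb x^*=\mb 0$.

\begin{rem}\label{rem_global}
The term $F(\bar{\mb x})-F^*$ serves only to confine the state. Suppose that $\ell$, $\mu$ and $M$ can be chosen globally, as for quadratic costs with a logarithmic quantizer. Then this term can be deleted from $V$. The product $D(\mb x)|\bar{\mb y}|$ disappears, and no bound on the state is used. Hence $\bar\theta$, $\bar\eta$ and $C_0$ do not depend on the initial state.
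\end{rem}

If the slopes of $h$ are bounded below, the same inequalities give a global step rate without any $\mu$. They also allow a non-convex $F$ with a single stationary point, such as the function $2x^2+3\sin^2x$ simulated in \cite{source}, which violates Assumption~\ref{ass_cost}.

\begin{theorem}\label{thm_global}
Let Assumptions~\ref{ass_net} and~\ref{ass_link} hold, with $h(s')-h(s)\ge\kappa_0(s'-s)$ for some $\kappa_0>0$ and all $s<s'$. Let the gradients $\nabla f_i$ be Lipschitz. Suppose that $F$ has compact sublevel sets and a single stationary point $\bar{\mb x}^*$, as it does under Assumption~\ref{ass_cost}. Then there is $\bar\eta>0$ such that, for $0<\eta\le\bar\eta$, every solution satisfying \eqref{eq_track} converges to $[\mb x^*;\mb 0]$.
\end{theorem}
\begin{proof}
Eqs.~\eqref{eq_grad}--\eqref{eq_2} and \eqref{eq_4} now hold everywhere with one $\ell$. Also $D(\mb u)\ge\kappa_0D(\mb x)$ and $D(\mb v)\ge\kappa_0D(\mb y)$. Let $U=D(\mb x)+\frac a{8\ell}D(\mb y)$. For small $\eta$, Eqs.~\eqref{eq_1} and \eqref{eq_2} give $\dot U\le-cU+C\eta|\bar{\mb y}|$, with constants independent of the state and of $\eta$. For small $\eta$, the function $\widetilde V=F(\bar{\mb x})-F^*+U^2$ therefore satisfies
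\[
\partial_t\widetilde V\le-\eta|\bar{\mb y}|^2+C'\eta U|\bar{\mb y}|-2cU^2\le-\tfrac\eta2|\bar{\mb y}|^2-cU^2 .
\]
Thus $\mb x$ and $D(\mb y)$ are bounded, and so is $\bar{\mb y}$ by \eqref{eq_track}. Along some sequence of times tending to infinity, $\bar{\mb y}\to\mb 0$, $U\to0$, and $\bar{\mb x}$ converges. By \eqref{eq_grad} the limit is stationary, so it is $\bar{\mb x}^*$. Hence the non-increasing function $\widetilde V$ tends to zero. This gives $\mb x\to\mb x^*$ and $D(\mb y)\to0$, and \eqref{eq_track} gives $\bar{\mb y}\to\mb 0$.
\end{proof}

\section{Counterexamples}\label{sec_ex}
All examples have $n=2$, $p=1$, and fixed weights $w_{12}=w_{21}=\frac12$. They satisfy Assumptions~\ref{ass_cost}--\ref{ass_link}, have Lipschitz gradients, and hold for every $\eta>0$.

\subsection{Zero Initialization}\label{sec_init}
Let $h(s)=s$ and $f_1(x)=f_2(x)=x^2/2$, and take $\mb y(0)=\mb 0$ as in \cite{source}. Then $\partial_t\bar y=-\eta\bar y$, so $\bar y\equiv0$ and $\bar x$ is constant. The states do not converge to the minimizer $0$ unless $\bar x(0)=0$.

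\subsection{Link Maps with a Flat Piece}\label{sec_flat}
Suppose that $h$ is not strictly increasing. Then it is constant on a bounded open interval $J$, with midpoint $m$, say. Let $f_1(x)=f_2(x)=(x-m)^2/2$. Start near $m$ with $x_1(0)>m>x_2(0)$ and the tracking initialization $y_i(0)=x_i(0)-m$. Put $d=y_1-y_2$. While both states lie in $J$,
\[
\dot{\mb x}=-\eta\mb y,\qquad\partial_t\bar y=-\eta\bar y,\qquad\dot d=-(v_1-v_2)-\eta d .
\]
Since $d\,(v_1-v_2)\ge0$, we have $|d(t)|\le d(0)e^{-\eta t}$. Each $x_i$ therefore moves by at most $|\bar y(0)|+d(0)/2$, and stays in $J$ if it starts close enough to $m$. Initially $v_1>0>v_2$, so the bound on $d$ is strict for small $t>0$. Hence
\[
\lim_{t\to\infty}(x_1-x_2)=d(0)-\eta\int_0^\infty d(t)\,dt>0 .
\]
Exact convergence thus fails for an open set of values of $\mb x(0)$. This applies to every logarithmic quantizer.

Moreover, $\mb x=[m+s;m-s]$, $\mb y=\mb 0$ is an equilibrium satisfying \eqref{eq_track} whenever $m\pm s\in J$. If $J$ is a cell of the logarithmic quantizer, $|s|$ can approach $|m|\tanh(\rho/2)$. The order of the bound \eqref{eq_err} therefore cannot be improved.

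\subsection{Non-Convex Costs with Large States}
Let $f_1(x)=-x^2/2$ and $f_2(x)=x^2/2+\sqrt{1+x^2}$, so that $\mb x^*=\mb 0$. Let $h$ be any logarithmic quantizer. The gradients sum to zero when $x_1=x_2+x_2/\sqrt{1+x_2^2}$, and then $|x_1-x_2|<1$. The cells of $h$ become arbitrarily long, so all distant cells contain such pairs. With $\mb y=\mb 0$, these are equilibria that satisfy \eqref{eq_track} and violate \eqref{eq_err}. Thus Theorem~\ref{thm_main} needs the threshold $\bar\theta$, and this threshold must in general depend on the initial state.

\subsection{An Unstable Frozen Matrix}
Let $f_1(x)=-x^2/2$ and $f_2(x)=x^2$. Let $h$ be odd and continuous, equal to $s$ on $[0,1]$, affine on $[1,2]$, and equal to $3s$ on $[2,\infty)$. At $\mb x=[1;2]$ the gains $\xi_i=h(x_i)/x_i$ used in \cite{source} are $1$ and $3$. Then $S=-\frac13$, although $H_1+H_2=1$. By Theorem~\ref{thm_spec}, $A_h$ has a positive eigenvalue, contrary to \cite[Theorem~1]{source}. The nonlinear dynamics nevertheless converge for small $\eta$, by Theorem~\ref{thm_global}.

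\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
Convergence of NP-GT under arbitrary switching follows from one sorting inequality and one Lyapunov function. Suppose that the tracker is correctly initialized and the link map is differentiable at zero. Then exact convergence at small step rates, for all admissible problems and initial states, holds if and only if the map is strictly increasing. Fine logarithmic quantization gives convergence with a relative error of order $\rho$, and this order is sharp.

\subsection{Future Directions}
We have not decided whether exact convergence holds for strictly increasing maps whose resolution is too coarse for Theorem~\ref{thm_main}. Such a map must be non-differentiable at zero and have slopes arbitrarily close to zero. We also do not know whether, for the maps of Lemma~\ref{lem_res}(b) and Lipschitz gradients, one step rate always serves all initial states.

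\end{document}
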